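\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[british]{babel}
\usepackage{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\supp}{\operatorname{supp}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remarks}[theorem]{Remarks}

\begin{document}
\title{An Elementary Uncertainty Principle\\ for STFT Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $g\in\C^d$ be a window whose ambiguity function has no zeros in the strip $\{-m,\dots,m\}\times\Z_d$. Bartusel proved that every signal $f$ is determined up to phase by one of $|V_gf|$ and $|V_{\hat g}f|$ if $m>\frac{d-1}{3}$, or if $d$ is prime and $m>\frac{d-1}{4}$. The prime case rests on Chebotar\"ev's theorem on the minors of the Fourier matrix. We prove both cases at once by a short positivity argument that uses no number theory. It works in every dimension as soon as $m>\frac d4$, and this bound is sharp. We also obtain Bartusel's single-window result by a direct count of zeros, which lowers the required nonzero proportion of the ambiguity function to about five ninths.
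\end{abstract}

\section{Introduction}

Given a window $g\in\C^d$, the short-time Fourier transform (STFT) of a signal $f\in\C^d$ is
\begin{equation*}
V_gf(k,l)=\sum_{j=0}^{d-1}f_j\overline{g_{j-k}}\,e^{-2\pi ijl/d}\qquad(k,l\in\Z_d).
\end{equation*}
STFT phase retrieval asks whether $|V_gf|$ determines $f$ up to a constant factor of modulus one.

The answer is governed by the zeros of the ambiguity function $V_gg$. If there are none, all signals can be recovered \cite{BF}. If $V_gg$ is nonzero only on a vertical strip, recovery fails precisely for the signals whose support is cut in two by long runs of zeros \cite{AW,Bar23}. Bartusel \cite{Bar26} observed that, for a wide strip, the uncertainty principle prevents this from happening to $f$ and $\hat f$ simultaneously. This gives a uniqueness theorem for the pair of windows $(g,\hat g)$ \cite[Theorem 2.6]{Bar26}. As a consequence, a single window suffices if its ambiguity function is nonzero on a cross covering about $\frac89$ of $\Z_d^2$, or $\frac34$ for prime $d$ \cite[Corollary 3.2]{Bar26}. For holes in the ambiguity support in the continuous setting, see the subsequent article \cite{DJLT}.

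The proof in \cite{Bar26}, which is the only one we know of, has two cases. For general $d$, it counts the roots of a polynomial. For prime $d$, it invokes Tao's inequality $|\supp(f)|+|\supp(\hat f)|\geq d+1$ for $f\neq0$ \cite{Tao}. This inequality is equivalent to Chebotar\"ev's theorem that all minors of a Fourier matrix of prime order are nonzero, whose proofs use the arithmetic of roots of unity.

We keep Bartusel's strategy but show that this input is unnecessary. The supports in question lie in two intervals, so they can be covered economically by pairs of adjacent points. Such pairs form the zero set of an explicit trigonometric polynomial that is nonnegative on $\Z_d$, and testing against this polynomial settles all dimensions together. The proofs below assume only the orthogonality of characters and the bound on the number of roots of a polynomial.

\subsection{Structure of the paper}

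Section \ref{sec:two} proves the two-window theorem under the single hypothesis $m>\frac d4$ (Theorem \ref{thm:two}). The new step is Lemma \ref{lm:twogaps}. We then check that the hypothesis cannot be weakened in any dimension (Corollary \ref{cor:sharp}).

Section \ref{sec:one} treats the single-window problem without using the two-window theorem or an auxiliary window. Here $m\geq\frac{d-1}{6}$ is enough (Theorem \ref{thm:cross} and Corollary \ref{cor:one}).

\subsection{Notation}

Throughout, $d\geq2$ and $m\geq1$ are integers. Vectors in $\C^d$ are indexed by $\Z_d=\Z/d\Z$, and sums without limits run over $\Z_d$. An \emph{arc} is a set of cyclically consecutive indices, and its \emph{length} is its cardinality. We write $\T$ for the unit circle and put
\begin{equation*}
\omega:=e^{-2\pi i/d},\qquad \hat f_l:=\sum_jf_j\omega^{jl},\qquad S_m:=\{-m,\dots,m\}\times\Z_d.
\end{equation*}
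With this normalization, the Fourier transform of $\hat f$ is $(d\,f_{-j})_j$.

\section{Strong two-window STFT phase retrieval}\label{sec:two}

We use the terminology of \cite{Bar26}.

\begin{definition}
A signal $f\in\C^d$ is \emph{phase retrievable} with respect to $g$ if $|V_gh|=|V_gf|$ holds only for $h\in\T f$. If all signals have this property, $g$ \emph{does phase retrieval}. A pair of windows \emph{does strong two-window phase retrieval} if each signal is phase retrievable with respect to at least one of the two.
\end{definition}

The next three lemmas are known. We include their proofs so that the argument is complete.

\begin{lemma}\label{lm:id}
For $f,g\in\C^d$ and $k,l\in\Z_d$, we have
\begin{enumerate}[label=\alph*)]
\item\label{amb} $\sum_{x,y}|V_gf(x,y)|^2\omega^{lx-ky}=d\,V_ff(k,l)\,\overline{V_gg(k,l)}$,
\item\label{dual} $V_{\hat g}\hat f(k,l)=d\,\omega^{kl}\,V_gf(-l,k)$.
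\end{enumerate}
By \ref{amb}, $|V_gh|=|V_gf|$ holds if and only if $V_hh=V_ff$ on $\supp(V_gg)$. By \ref{dual}, $\hat f$ is phase retrievable with respect to $\hat g$ if and only if $f$ is phase retrievable with respect to $g$.
\end{lemma}

\begin{proof}
After expanding the square and summing over $y$, the left-hand side of \ref{amb} becomes
\begin{equation*}
d\sum_jf_j\overline{f_{j-k}}\,\omega^{jl}\sum_x\overline{g_{j-x}}\,g_{j-x-k}\,\omega^{-(j-x)l},
\end{equation*}
and the inner sum is $\overline{V_gg(k,l)}$. The left-hand side of \ref{dual} is
\begin{equation*}
\sum_{j,j'}f_j\overline{g_{j'}}\,\omega^{kj'}\sum_n\omega^{n(j-j'+l)}=d\sum_jf_j\overline{g_{j+l}}\,\omega^{k(j+l)}.\qedhere
\end{equation*}
\end{proof}

\begin{definition}
A \emph{gap} of a nonzero $f\in\C^d$ is a maximal arc of zeros of $f$ whose length is at least $m$. The arcs between successive gaps are the \emph{blocks} of $f$.
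\end{definition}

Gaps are the only obstacle to passing phase information along the signal, cf.\ \cite[Corollary 2.5]{AW} and \cite[Theorem 2.2.3]{Bar23}.

\begin{lemma}\label{lm:prop}
Suppose that $V_hh=V_ff$ on $S_m$ and $h\notin\T f$. Then $|h|=|f|$, the signal $f$ is nonzero and has at least two gaps, and on each block of $f$, $h$ is a unimodular multiple of $f$.
\end{lemma}

\begin{proof}
Fourier inversion in $l$ gives $h_j\overline{h_{j-k}}=f_j\overline{f_{j-k}}$ for all $j$ and $|k|\leq m$. Taking $k=0$ shows $|h|=|f|$, so $f\neq0$. The other equations say that $h_j/f_j\in\T$ takes equal values at points of $\supp(f)$ that are at most $m$ apart. As $j$ travels once around the circle through $\supp(f)$, this quotient can therefore change only across a gap. It is not constant and returns to its initial value, so it changes at least twice.
\end{proof}

The third lemma is the root count used in \cite{Bar26} for general $d$. It also underlies the uncertainty principle of Donoho and Stark \cite{DS}.

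\begin{lemma}\label{lm:roots}
If a nonzero $w\in\C^d$ has $n$ consecutive zeros, then $|\supp(\hat w)|\geq n+1$.
\end{lemma}

\begin{proof}
Translating $w$ does not change $|\hat w|$, so we may assume $\supp(w)\subseteq\{0,\dots,d-n-1\}$. The entries of $\hat w$ are then the values at $d$ distinct points of a nonzero polynomial of degree at most $d-n-1$.
\end{proof}

We come to the uncertainty principle that takes the place of Chebotar\"ev's theorem.

\begin{lemma}\label{lm:twogaps}
If $m>\frac d4$ and $f\in\C^d$ is nonzero, then $f$ or $\hat f$ has at most one gap.
\end{lemma}

\begin{proof}
Suppose that both have at least two gaps. Then $\supp(\hat f)$ lies in two arcs whose lengths satisfy $a+b\leq d-2m<2m$. These can be covered by $\lceil\frac a2\rceil+\lceil\frac b2\rceil\leq\frac{a+b+2}{2}<m+1$ pairs of adjacent points. Repeating a pair if necessary, we obtain
\begin{equation*}
\supp(\hat f)\subseteq N:=\{n_1,n_1+1\}\cup\dots\cup\{n_m,n_m+1\}.
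\end{equation*}
Consider the trigonometric polynomial
\begin{equation*}
p(l):=\prod_{\nu=1}^m\left(\cos\frac\pi d-\cos\frac{(2l-2n_\nu-1)\pi}{d}\right)=\sum_{k=-m}^mc_k\omega^{kl}\qquad(l\in\Z_d).
\end{equation*}
For odd $t$ we have $\cos\frac{t\pi}{d}\leq\cos\frac\pi d$, with equality exactly when $t\equiv\pm1\pmod{2d}$. Hence $p$ vanishes on $N$ and is positive on $\Z_d\setminus N$. In particular, $p\hat f=0$.

Cutting $f$ at two of its gaps, write $f=u+v$, where $u,v\neq0$ are supported in the two remaining arcs. Then $p\hat u=-p\hat v$, and since these arcs are more than $m$ apart,
\begin{equation*}
\sum_lp(l)\,|\hat u_l|^2=-\sum_lp(l)\,\hat v_l\overline{\hat u_l}=-d\sum_{k=-m}^mc_k\sum_jv_j\overline{u_{j+k}}=0.
\end{equation*}
Thus $\supp(\hat u)\subseteq N$, so $|\supp(\hat u)|\leq2m$. But $u$ vanishes on the two gaps and on the arc carrying $v$, so it has more than $2m$ consecutive zeros. This contradicts Lemma \ref{lm:roots}.
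\end{proof}

\begin{theorem}\label{thm:two}
Let $m>\frac d4$ and let $g\in\C^d$ satisfy $S_m\subseteq\supp(V_gg)$. Then $(g,\hat g)$ does strong two-window phase retrieval.
\end{theorem}

\begin{proof}
Otherwise some signal, which we write as $\hat f$, is phase retrievable with respect to neither $g$ nor $\hat g$. By Lemma \ref{lm:id} \ref{dual}, neither $\hat f$ nor $f$ is phase retrievable with respect to $g$. By Lemma \ref{lm:id} \ref{amb} and Lemma \ref{lm:prop}, both have at least two gaps, contrary to Lemma \ref{lm:twogaps}.
\end{proof}

\begin{remarks}\mbox{}
\begin{enumerate}[label=\arabic*)]
\item Theorem \ref{thm:two} contains both cases of \cite[Theorem 2.6]{Bar26}. If $m>\frac{d-1}{3}$, then $4m>3m\geq d$. If $d$ is prime and $m>\frac{d-1}{4}$, then $4m\geq d$, and equality is impossible because $4\nmid d$. The theorem also confirms the conjecture in \cite[Remarks 2.7]{Bar26} that the bound $\frac{d-1}{3}$ can be lowered.
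\item The two devices in Lemma \ref{lm:twogaps} are borrowed from other subjects. Making a polynomial nonnegative on a discrete set by placing its zeros in adjacent pairs is the idea behind Gale's evenness condition for cyclic polytopes \cite{Gale}. Showing by positivity that a piece of a null vector is again a null vector, and then contradicting unique continuation, follows the pattern of Courant's nodal domain theorem \cite[Chapter VI]{CH}.
\end{enumerate}
\end{remarks}

For prime $d$, sharpness is deduced from Tao's theorem in \cite[Corollary 2.8]{Bar26}. A dimension count gives it for all $d$.

\begin{corollary}\label{cor:sharp}
Let $g\in\C^d$ satisfy $\supp(V_gg)=S_m$. Then $(g,\hat g)$ does strong two-window phase retrieval exactly when $m>\frac d4$.
\end{corollary}

\begin{proof}
In view of Theorem \ref{thm:two}, assume $d\geq4m$. A signal with two gaps is not phase retrievable with respect to $g$: if we split it as $u+v$ as above, then $u+v$ and $u-v$ have the same ambiguity function on $S_m$. By Lemma \ref{lm:id} \ref{dual}, it is thus enough to find $f$ such that $f$ and $\hat f$ both have at least two gaps.

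The arcs $A:=\{1-m,\dots,m-1\}$ and $B:=\{\lfloor\frac d2\rfloor,\lceil\frac d2\rceil\}$ are separated by at least $m$ points on either side. The even vectors supported in $A\cup B$ form a space of dimension $m+1$, which therefore contains some $f\neq0$ with $\hat f_1=\dots=\hat f_m=0$. Since $\hat f$ is even, it is supported in the union of the arcs $A':=\{0\}$ and $B':=\{m+1,\dots,d-m-1\}$.

By Lemma \ref{lm:roots}, the Fourier transform of a nonzero vector supported in an arc of length at most $n$ has fewer than $n$ zeros. Now $\hat f$ has at least $2m$ zeros and $|A|,|B|\leq2m$, so $\supp(f)$ meets both $A$ and $B$. Likewise, $f$ has at least $d-2m-1$ zeros and $|A'|,|B'|\leq d-2m-1$, so $\supp(\hat f)$ meets both $A'$ and $B'$. Hence both vectors have at least two gaps.
\end{proof}

Windows with $\supp(V_gg)=S_m$ exist whenever $2m<d$. As in \cite[Example 2.9]{Bar26}, take $g_j=2^j$ for $0\leq j\leq m$ and $g_j=0$ otherwise. Then $V_gg$ vanishes outside $S_m$, and each of its values on $S_m$ is a nonempty geometric sum whose ratio has modulus $4$.

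\section{Single-window STFT phase retrieval}\label{sec:one}

Now suppose that $V_hh=V_ff$ on the cross
\begin{equation*}
\Omega_m:=\big(\{-m,\dots,m\}\times\Z_d\big)\cup\big(\Z_d\times\{-m,\dots,m\}\big).
\end{equation*}
The same $h$ then competes with $f$ both in time and in frequency, and even Lemma \ref{lm:twogaps} can be dispensed with. We apply the root count to a difference $h-\gamma f$, with $\gamma$ chosen to cancel one block.

\begin{theorem}\label{thm:cross}
Let $m\geq\frac{d-1}{6}$. If $f,h\in\C^d$ satisfy $V_hh=V_ff$ on $\Omega_m$, then $h\in\T f$.
\end{theorem}

\begin{proof}
Suppose that $h\notin\T f$. By Lemma \ref{lm:id} \ref{dual}, also $V_{\hat h}\hat h=V_{\hat f}\hat f$ on $\Omega_m$, so Lemma \ref{lm:prop} applies to both $(f,h)$ and $(\hat f,\hat h)$. Let $r\geq2$ be the number of gaps of $f$. Passing to $(\hat f,\hat h)$ if necessary, we may assume that $\hat f$ has at least $r$ gaps.

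Some block of $f$, together with the gap after it, has length at least $\frac dr$. Choose $\gamma\in\T$ with $h=\gamma f$ on this block and put $w:=h-\gamma f\neq0$. Since $|h|=|f|$, the vector $w$ vanishes on the block and on both adjacent gaps, hence at $\frac dr+m$ or more consecutive points. Since $|\hat h|=|\hat f|$, its transform vanishes on all gaps of $\hat f$. Lemma \ref{lm:roots} gives
\begin{equation*}
\frac dr+m+1\leq|\supp(\hat w)|\leq d-rm.
\end{equation*}
As $r(r+1)-6(r-1)=(r-2)(r-3)\geq0$, it follows that
\begin{equation*}
(r-1)d\geq r(r+1)m+r>(r-1)(6m+1),
\end{equation*}
which contradicts $d\leq6m+1$.
\end{proof}

Combining this with Lemma \ref{lm:id} \ref{amb} gives the statement for windows.

\begin{corollary}\label{cor:one}
Let $m\geq\frac{d-1}{6}$. Every $g\in\C^d$ with $\Omega_m\subseteq\supp(V_gg)$ does phase retrieval.
\end{corollary}

These results contain \cite[Corollaries 3.1 and 3.2]{Bar26}. For the range of $m$ considered there, one need not count gaps at all. Whichever block is cancelled, $w$ has $2m$ consecutive zeros and $\hat w$ has $2m$ zeros, so Lemma \ref{lm:roots} already forces $4m<d$.

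For $m=\lceil\frac{d-1}{6}\rceil$ and $d\geq4$, the complement of $\Omega_m$ is a square with
\begin{equation*}
(d-2m-1)^2\geq\left(\frac{2d-7}{3}\right)^2\simeq\frac49d^2
\end{equation*}
points. The corresponding numbers in \cite{Bar26} are about $\frac19d^2$ in general and $\frac14d^2$ for prime $d$.

\section{Conclusion and outlook}

The uniqueness theorems of \cite{Bar26} do not depend on the arithmetic of the dimension. For the two-window problem, one nonnegative trigonometric polynomial and a root count give the exact threshold $m>\frac d4$. For the single-window problem, the root count alone gives uniqueness for $m\geq\frac{d-1}{6}$.

We do not know whether the latter bound is optimal. Nor have we addressed the problem, raised in \cite{Bar26}, of constructing windows whose ambiguity support is exactly $\Omega_m$ when the hole is large. Theorem \ref{thm:cross}, as a statement about sampling the ambiguity function, does not depend on their existence.

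\end{document}
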